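# The Phase Transition of Manhattan Non-negative Matrix Factorization under Laplace Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manhattan non-negative matrix factorization (MahNMF) is the maximum likelihood factorization under Laplace noise. We determine what its global minimizers recover from an $m\times n$ matrix consisting of a constant positive background, a fixed number of rank-one parts with Gaussian factors, and independent standard Laplace noise. The dimensions grow proportionally, and the number of bases is fixed and at least the true rank. We compute the minimum reconstruction error to within $o(n)$ and prove a sharp transition at singular value $\sqrt{\max(m,n)}$. A weaker part is asymptotically orthogonal to the learned bases. A stronger part is recovered, after deleting $o(m)$ rows, as accurately as principal component analysis (PCA) would recover it at half the noise variance. The threshold of MahNMF is therefore lower than that of PCA exactly when the aspect ratio lies between $1/4$ and $4$. The results also hold for entrywise $\ell_1$ low-rank approximation with no background and no sign constraints.**

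***Index Terms*—Manhattan distance, non-negative matrix factorization, Laplace noise, spiked model, phase transition.**

## I. INTRODUCTION

Images, spectra and other non-negative data are often described by a few additive parts, and non-negative matrix factorization (NMF) [1] is a standard way to look for them. Because least squares is sensitive to heavy-tailed noise, Guan et al. [2] proposed MahNMF, which minimizes the entrywise $\ell_1$ distance between $X$ and $WH$. It is the maximum likelihood estimator for Laplace noise. This alone guarantees little, since the number of parameters grows with the sample [3].

Liu and Tao [4] began the statistical analysis of MahNMF by bounding its estimation and approximation errors. Their bounds do not say whether the learned bases resemble the parts that generated the data. For related $\ell_1$ estimators, rates are known under Laplace noise [5], [6] and in quantile factor models with strong factors [7]. Song et al. [8] approximate the $\ell_1$ error of a noisy low-rank matrix within a factor $1+\varepsilon$. That error is of order $mn$, whereas a part near the detection limit changes it only by $O(m+n)$.

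For least squares there is an exact theory: PCA recovers a part when its strength exceeds an explicit threshold [9], [10]. Under non-Gaussian noise, an entrywise transformation of the data lowers this threshold [11], [12]. Rank-one likelihood methods with smooth losses and bounded factors can also be reduced to Gaussian problems [13]. MahNMF is outside this theory, because its loss is not smooth and its fitted entries may be large. Two questions remain:

1) How small is the minimum of $\|X-WH\|_1$?
2) Which parts do the minimizing bases contain?

We answer both in the spiked model of Section II, for every fixed rank and every limiting aspect ratio. Large fitted entries decide the outcome. One basis can reproduce an entire row and an entire column of noise, which reduces the error by about $m+n$. We show that a part is retained precisely when fitting it is worth more than this.

The main task is to rule out all factorizations that mix fitting the noise with fitting the parts. We use two tools. The first is a sharp inequality that shares $r$ degrees of freedom between Laplace and Gaussian variables. Its purely Laplace case follows from an entropy bound for log-concave densities [14]. The second is an asymptotic matrix version of the rank-one Gaussian comparison in [15]. Its proof uses the perturbation method of Ghirlanda and Guerra [16], [17], and Panchenko's observation that such perturbations make overlap matrices symmetric [18].

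Section II describes the model. Sections III and IV state the results on reconstruction and recovery. Section V and the appendices contain the proofs, and Section VI concludes.

## II. PROBLEM SETUP

### A. Notation

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the operator norm. The Euclidean norm of a vector is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. A *frame* is a matrix with $r$ orthonormal columns. Gaussian matrices and vectors have independent $N(0,1)$ entries. Laplace matrices and vectors have independent entries with density $e^{-|t|}/2$. We write w.h.p. for "with probability tending to one". Positive constants $C,c$ do not depend on $n$.

### B. The Model

Fix integers $r\ge\max(p,1)$ and strengths $\lambda_1\ge\dots\ge\lambda_p>0$, and put $\Lambda=\operatorname{diag}(\lambda_k)$. Let $n\to\infty$ with $m/n\to\gamma\in(0,\infty)$. The data are

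$$X=\rho\mathbf 1\mathbf 1^T+M+\Xi,\qquad M=m^{-1/2}F^T\Lambda^{1/2}G,$$

where $F\in\mathbb R^{p\times m}$ and $G\in\mathbb R^{p\times n}$ are Gaussian, $\Xi$ is Laplace, and the three are independent. The direction $u_k$ of the $k$-th part is the $k$-th row of $F$, normalized to length one. Its singular value is asymptotic to $\sqrt{\lambda_kn}$.

We treat two problems, distinguished by $\kappa\in\{0,1\}$.

- **MahNMF ($\kappa=1$).** Here $3\ln n\le\rho\le n^{0.1}$, so that $X$ is non-negative w.h.p. We minimize $\|X-WH\|_1$ over $W\in\mathbb R_+^{m\times(r+1)}$ and $H\in\mathbb R_+^{(r+1)\times n}$. The extra basis allows for the background.
- **$\ell_1$ low-rank approximation ($\kappa=0$).** Here $\rho=0$, the inner dimension is $r$, and there are no sign constraints.

Throughout, $(W_n,H_n)$ is any feasible pair whose error is within $o(n)$ of the global minimum.

## III. THE RECONSTRUCTION ERROR

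Put $\lambda_*=\max(1,\gamma)$ and

$$e(\lambda)=\begin{cases}\lambda,&\lambda\le\lambda_*,\\ 1+\gamma-\gamma/\lambda,&\lambda>\lambda_*.\end{cases}$$

**Theorem 1:** For both problems of Section II-B, in probability,

$$\frac{\|X-W_nH_n\|_1-\|\Xi\|_1}{n}\to-\Big(r+\frac\kappa2\Big)(1+\gamma)+\frac12\sum_{k=1}^pe(\lambda_k).$$

To see where the formula comes from, consider the rank-one matrix that agrees with $X$ on the first row and first column, except that its corner entry is $t$. Its other entries are $X_{i1}X_{1j}/t$. For $t=n^{0.9}$ these are negligible, and the corner costs $o(n)$. We call this matrix a *cross*. It reduces the error by about $m+n$.

A basis spent on a part of strength $\lambda>\sqrt\gamma$ reduces the error by about $n(1+\lambda)(1+\gamma/\lambda)/2$. The two reductions agree at $\lambda=\lambda_*$. Theorem 1 says that fitting the strong parts and spending all spare bases on crosses is asymptotically optimal.

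The following inequality is the reason that nothing does better. It holds in every dimension.

**Theorem 2:** Let $\xi\in\mathbb R^k$ be Laplace and let $z\in\mathbb R^q$ be an independent Gaussian vector. For all $A\in\mathbb R^{k\times r}$ and $B\in\mathbb R^{q\times r}$,

$$E\max_{h\in\mathbb R^r}\big\{\|\xi\|_1-\|\xi-Ah\|_1+|z|^2-|z-Bh|^2\big\}\le r.\tag{1}$$

Equality holds when the columns of $\binom AB$ are $r$ distinct coordinate vectors. In particular, the smallest expected Manhattan distance from a Laplace vector in $\mathbb R^m$ to an $r$-dimensional subspace is exactly $m-r$.

## IV. RECOVERY OF THE PARTS

For $\lambda>\sqrt\gamma$, define

$$\vartheta(\lambda)=\frac{1-\gamma/\lambda^2}{1+\gamma/\lambda}.$$

**Theorem 3:** For both problems of Section II-B, let $\mathcal W$ be the column space of $W_nH_n$. The following limits hold in probability.

(a) If $\lambda_k<\lambda_*$, then $|\operatorname{proj}_{\mathcal W}u_k|\to0$.

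(b) There is a set of $O(n^{0.9})$ rows, determined by $W_nH_n$ and $\rho$, with the following property. If $\mathcal W'$ and $u_k'$ are obtained by deleting these rows, then $|\operatorname{proj}_{\mathcal W'}u_k'|^2\to\vartheta(\lambda_k)$ for every $k$ with $\lambda_k>\lambda_*$.

Compare this with PCA applied to $X-\rho\mathbf 1\mathbf 1^T$, for a single part. The noise has variance $2$, so [10] gives the first row below.

| Method | Threshold for $\lambda$ | Squared overlap above the threshold |
|---|---|---|
| PCA | $2\sqrt\gamma$ | $\vartheta(\lambda/2)$ |
| MahNMF | $\max(1,\gamma)$ | $\vartheta(\lambda)$, after deleting $o(m)$ rows |

When MahNMF retains a part, it is the more accurate method. However, once $n\ge m$, further samples do not lower its threshold. Fix $\lambda<1$. As the number $1/\gamma$ of samples per feature increases, the limiting overlap of PCA tends to one, while that of MahNMF remains zero. No fixed number of additional bases changes this.

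## V. PROOFS

### A. Auxiliary Results

We use three standard results.

*Concentration* [19]. A convex $\ell$-Lipschitz function of independent random signs, or of a Gaussian vector, differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/\ell^2}$.

*Prékopa's theorem* [20]. A marginal of a log-concave function is log-concave.

*Spiked singular values* [10]. If $Z$ is Gaussian and independent of $M$, and $\lambda_k>\sqrt\gamma$, then the $k$-th singular value satisfies $\sigma_k(Z+M)^2/n\to(1+\lambda_k)(1+\gamma/\lambda_k)$.

W.h.p. the factors satisfy

$$\begin{gathered}\|F\|_\infty,\|G\|_\infty\le\ln n,\qquad |F\mathbf 1|,|G\mathbf 1|=o(n),\\ FF^T/m=\mathrm{Id}+o(1),\qquad GG^T/n=\mathrm{Id}+o(1).\end{gathered}\tag{2}$$

Also w.h.p., $\|\Xi\|_\infty\le2.5\ln n$, and the sign matrix $S=\operatorname{sign}\Xi$ has $\|S\|\le C\sqrt n$.

For a matrix $\Delta$ indexed by a block $I\times J$, define its *gain*

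$$\Gamma(\Delta)=\sum_{(i,j)\in I\times J}\big(|\Xi_{ij}|-|\Xi_{ij}-\Delta_{ij}|\big).$$

This is concave in $\Delta$. If $\Delta=L-\rho\mathbf 1\mathbf 1^T-M$, then $\|X-L\|_1=\|\Xi\|_1-\Gamma(\Delta)$.

Let $r_0=r+p+2$ and $\varphi(t)=\min(t^2,|t|)$. Call $\Delta$ *small* if its rank is at most $r_0$, $\|\Delta\|_\infty\le n^{-0.38}$, and $\|\Delta\|_F^2\le n\ln^5n$.

**Lemma 1:** W.h.p., the following hold on all non-empty blocks $I\times J$.

(a) If $\operatorname{rank}\Delta\le r_0$ and $\|\Delta\|_\infty\le n^3$, then
$$\Gamma(\Delta)\le C(|I|+|J|)\ln n-c\sum\varphi(\Delta_{ij}).$$

(b) If $\Delta$ is small, then $\Gamma(\Delta)=\langle S,\Delta\rangle-\frac12\|\Delta\|_F^2+O(n^{0.9})$.

*Proof.* By rounding the factors, each class has an entrywise $n^{-3}$-net, chosen inside the class, of size $\exp(C(|I|+|J|)\ln n)$. The same bound covers the choice of a block of given dimensions. Passing to the net changes each expression by $O(1)$.

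For a Laplace variable $\xi$,
$$Ee^{(|\xi|-|\xi-t|)/2}=(1+|t|/2)e^{-|t|/2}\le e^{-c\varphi(t)}.$$
Markov's inequality and a union bound give (a).

For (b), write $|\xi|-|\xi-t|=t\operatorname{sign}\xi-d$, where $d=2(t\operatorname{sign}\xi-|\xi|)_+$. Then $0\le d\le2|t|$, $Ed=t^2/2+O(|t|^3)$ and $Ed^2=O(|t|^3)$. A small matrix has $\sum|\Delta_{ij}|^3\le n^{0.62}\ln^5n$. By Bernstein's inequality, the sum of the terms $d$ deviates from its mean by $n^{0.9}$ with probability at most $\exp(-n^{1.1})$. A union bound finishes the proof. ■

The next lemma is Lindeberg's method, as used in [21].

**Lemma 2:** Fix a block, a set $\mathcal S$ of small matrices on it, and a bounded function $\Phi$ on $\mathcal S$. Put $T(Y)=\sup_{\Delta\in\mathcal S}\{\langle Y,\Delta\rangle+\Phi(\Delta)\}$, and let $Z$ be Gaussian. Uniformly in these choices, $ET(S)=ET(Z)+o(n)$ and
$$\Pr\{|T(S)-ET(S)|>\eta n\}\le Ce^{-c\eta^2n/\ln^5n}.$$

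*Proof.* The tail bound is concentration. For the means, partition $\mathcal S$ into $e^{Cn\ln n}$ cells of entrywise diameter $n^{-3}$. Keep one matrix from each cell and assign it the supremum of $\Phi$ on that cell. This changes both means by $O(1)$.

Replace the maximum by $\nu^{-1}\ln\sum\exp(\nu\,\cdot)$ with $\nu=\ln^2n$, at a cost of $O(n/\ln n)$. The third derivative of the resulting function in any entry of $Y$ is $O(\nu^2n^{-1.14})$. Signs and Gaussians have the same first two moments, so exchanging the entries one at a time costs $O(\nu^2n^{0.86})$ in total. ■

**Lemma 3:** Let $Z_0\in\mathbb R^{m\times n}$, $Z_1\in\mathbb R^{r\times m}$ and $Z_2\in\mathbb R^{r\times n}$ be independent and Gaussian. Let $D$ be an $r\times r$ matrix with $\|D\|_F\le C\sqrt n$, and let $\Phi$ be a bounded function of frames $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$. Uniformly in $D$ and $\Phi$,

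$$E\sup_{U,V}\{\langle D,U^TZ_0V\rangle+\Phi\}\le E\sup_{U,V}\{\langle D,(Z_1U)^T+Z_2V\rangle+\Phi\}+o(n).$$

The proof is in Appendix A. This comparison will lead to an optimization over $\alpha,\beta\in\mathbb R^{p\times r}$ and $P,Q\in\mathbb R^{r\times r}$, subject to

$$N_1=\alpha^T\alpha+P^TP\preceq\mathrm{Id},\qquad N_2=\beta^T\beta+Q^TQ\preceq\mathrm{Id}.\tag{3}$$

The objective is

$$\mathcal F=\tfrac12\|R\|_F^2-\gamma\operatorname{tr}N_1-\operatorname{tr}N_2,\qquad R=\alpha^T\Lambda^{1/2}\beta+\sqrt\gamma P^T+Q.$$

Put $w(\lambda)=(\lambda-1)(\lambda-\gamma)/(2\lambda)$ for $\lambda>\lambda_*$, and $w(\lambda)=0$ otherwise. Writing $\alpha_{k\cdot}$ for the $k$-th row of $\alpha$, put

$$\Pi(\alpha)=\sum_{\lambda_k<\lambda_*}|\alpha_{k\cdot}|^2+\sum_{\lambda_k>\lambda_*}\big||\alpha_{k\cdot}|^2-\vartheta(\lambda_k)\big|.$$

**Lemma 4:** The maximum of $\mathcal F$ subject to (3) is $\sum_kw(\lambda_k)$, and $\Pi=0$ at every maximizer.

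The proof is in Appendix B.

### B. Proof of Theorem 2

By reducing $r$, we may assume that $\binom AB$ is injective. Let $y(t)$ be the left side of (1) with $B$ replaced by $tB$. It is continuous for $t>0$ and lies in $[0,k+q]$.

Let $h_t$ be the lexicographically smallest maximizer. It has polynomial growth in $(\xi,z)$ and satisfies
$$h_t(\xi+Av,z+tBv)=h_t(\xi,z)+v.$$
Take expectations, move the shift into the density, and differentiate at $v=0$. The trace of the resulting identity is

$$E\big[\langle\operatorname{sign}\xi,Ah_t\rangle+t\langle z,Bh_t\rangle\big]=r.$$

Since $\|\xi\|_1-\|\xi-Ah\|_1\le\langle\operatorname{sign}\xi,Ah\rangle$, it follows that

$$y(t)\le r+E\big[t\langle z,Bh_t\rangle-t^2|Bh_t|^2\big].$$

Now use $h_t$ as a trial point for $t'>t$. The lower right derivative of $y$ at $t$ is at least

$$2E\big[\langle z,Bh_t\rangle-t|Bh_t|^2\big]\ge\frac{2(y(t)-r)}t.$$

Suppose that $y(1)>r$. Then $(y(t)-r)/t$ attains a positive maximum on $[1,\infty)$. At that point its lower right derivative is at least $(y(t)-r)/t^2>0$, a contradiction. ■

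We need an empirical version for thin strips. Let $\Xi_0$ be a $k\times N$ Laplace matrix, with $k\le Cn^{0.9}$ and $cn\le N\le Cn$. For a frame $V\in\mathbb R^{N\times r}$, define

$$\Psi(V)=\max_{\|A\|_\infty,\|a\|_\infty\le n^4}\big\{\|\Xi_0\|_1-\|\Xi_0-AV^T-a\mathbf 1^T\|_1\big\}.$$

**Lemma 5:** Fix $q$ and $\eta>0$, and let $Z\in\mathbb R^{q\times N}$ be Gaussian and independent of $\Xi_0$. There is $c_\eta>0$ such that, for large $n$,

$$E\Big(\sup_V\{\Psi(V)+\|ZV\|_F^2\}-(r+\eta)N\Big)_+\le e^{-c_\eta n}.$$

*Pro.* Let $f(\xi,z)=\min_h\{\|\xi-Ah\|_1+|z-Bh|^2\}$ and
$$Y_a=\|\xi\|_1+|z|^2-f(\xi-a,z).$$
Then $0\le Y_0\le|z|^2+g(\xi)$, where $g(\xi)=\|\xi\|_1-\min_h\|\xi-Ah\|_1$.

On each translate of the range of $A$, the conditional density of $\xi$ is proportional to $e^{-g}$. There $g$ is convex and vanishes at some point $\xi_*$, so $g(\xi_*+v/2)\le g(\xi_*+v)/2$. A change of variables gives $Ee^{g/2}\le2^r$. Hence $Ee^{Y_0/4}\le2^{r+q/2}$. Together with Theorem 2, this yields $\tau\in(0,1/8)$, depending only on $r,q,\eta$, such that

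$$Ee^{\tau Y_0}\le e^{\tau(r+\eta/2)}.\tag{4}$$

The function $f$ is convex and even. By Prékopa's theorem, $a\mapsto Ee^{\tau Y_a}$ is log-concave and even. Thus (4) holds for every $Y_a$.

With $B=ZV$, we have $\|ZV\|_F^2=\|Z\|_F^2-\|Z-BV^T\|_F^2$. Except with exponentially small probability, $\|B\|_F\le\|Z\|_F\le n$. Round $A,B,a$ to multiples of $n^{-4}$. The rows of $V$ have norm at most one, so this changes the objective by $O(1)$.

For each of the $e^{O(k\ln n)}=e^{o(n)}$ rounded triples, the objective is at most a sum of $N$ independent copies of $Y_a$. By (4) and a union bound, the supremum exceeds $(r+\eta)N$ with exponentially small probability. It is always at most $\|\Xi_0\|_1+\|Z\|_F^2$, so the Cauchy–Schwarz inequality gives the claim. ■

### C. Proof of Theorem 1

Let
$$g_0=(r+\kappa/2)(1+\gamma)-\tfrac12\sum_k\lambda_k,$$
and let $\mathcal F_\varepsilon$ be the maximum of $\mathcal F+\varepsilon\Pi$ subject to (3). Since $e(\lambda)=\lambda-2w(\lambda)$, Lemma 4 reduces the theorem to showing that the optimal gain is $n(g_0+\mathcal F_0)+o(n)$. This value is positive, because $e\le1+\gamma$ and $r\ge\max(p,1)$.

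A prime denotes restriction to the rows and columns that remain after a deletion. For Gaussian $Z_0$, $Y=Z_0+M'$ and $\Delta'=\bar L'-M'$, we will use

$$\langle Z_0,\Delta'\rangle-\tfrac12\|\Delta'\|_F^2=\langle Y,\bar L'\rangle-\tfrac12\|\bar L'\|_F^2-\langle Z_0,M'\rangle-\tfrac12\|M'\|_F^2.\tag{5}$$

By (2), deleting any $O(n^{0.9})$ rows and columns leaves $\|M'\|_F^2=n\sum\lambda_k+o(n)$.

**Step 1: attaining the gain.** Let $s$ be the number of strengths above $\lambda_*$. Delete the first $r-s$ rows and columns. Consider all matrices

$$\bar L'=AB^T+\kappa(a\mathbf 1^T+\mathbf 1b^T),$$

where $A,B$ have $s$ columns and entries bounded by $n^{-1/4}\ln n$, and $a,b$ have entries bounded by $n^{-1/2}\ln n$. Each $\bar L'-M'$ is small.

The law of $Y$ is orthogonally invariant on both sides. Thus w.h.p. its top $s$ singular vectors have entries $O(\sqrt{\ln n/n})$ and are asymptotically orthogonal to the direction of $\mathbf 1$. We may therefore take $AB^T$ to be its rank-$s$ truncation, and $a,b$ to be its row and column means. For this choice, (5) equals

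$$\frac n2\sum_{k\le s}(1+\lambda_k)\Big(1+\frac\gamma{\lambda_k}\Big)+\frac\kappa2(m+n)-\frac n2\sum_k\lambda_k+o(n).\tag{6}$$

Apply Lemma 2 conditionally on $M$, and then Lemma 1(b). W.h.p. some member of the class has gain at least (6) for the actual noise.

Suppose that $\kappa=1$. Add $ab^T/\rho$ to $\bar L'$, so that

$$\rho\mathbf 1\mathbf 1^T+\bar L'=[\mathbf 1+a/\rho,\;A]\,[\rho\mathbf 1+b,\;B]^T.$$

Multiply both bracketed factors on the right by an orthogonal matrix whose first row is constant and positive. Their product is unchanged. Since the entries of $A,B,a,b$ tend uniformly to zero, both factors become non-negative.

For either value of $\kappa$, extend the factors by zeros on the deleted indices. For each $l\le r-s$, add the cross

$$\Big(te_l+\sum_{i>r-s}X_{il}e_i\Big)\Big(e_l+t^{-1}\sum_{j>r-s}X_{lj}e_j\Big)^T,\qquad t=n^{0.9}.$$

When $\kappa=1$, its factors are non-negative. Outside the corner, the deleted rows and columns are now fitted exactly. This gains $(r-s)(m+n)+o(n)$, while the corner costs $O(t)$.

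On the remaining block, the crosses and $ab^T/\rho$ add a matrix of bounded rank and Frobenius norm $O(n^{0.3})$, and $\Delta'$ stays small. By Lemma 1(b) and the bound on $\|S\|$, the gain there changes by $o(n)$. For $\lambda>\lambda_*$ we have $(1+\lambda)(1+\gamma/\lambda)/2=1+\gamma+w(\lambda)$. The total gain is therefore at least $n(g_0+\mathcal F_0)-o(n)$.

**Step 2: locating the large entries.** For the converse, take any $L$ of rank at most $r+\kappa$. Write $\bar L=L-\rho\mathbf 1\mathbf 1^T$ and $\Delta=\bar L-M$. We may assume that $\Gamma(\Delta)\ge0$. Then $\|\Delta\|_1\le2\|\Xi\|_1$, and Lemma 1(a) gives

$$\|\bar L\|_\infty\le n^3,\qquad\sum\varphi(\bar L_{ij})\le Cn\ln n.\tag{7}$$

Among the rows of $\bar L$, choose a basis of their span with maximum volume, and delete it. Repeat on the remaining rows, for $\lceil n^{0.9}\rceil$ rounds. Let $I$ be the set of deleted rows. Define $J$ in the same way from the columns of the original $\bar L$. Both sets have size $O(n^{0.9})$.

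By Cramer's rule, a surviving row is a combination of the rows deleted in any one round, with coefficients in $[-1,1]$. The same holds for columns. So if $i\notin I$ and $j\notin J$, then every pair of rounds contains an entry of magnitude at least $|\bar L_{ij}|/(r+2)^2$. There are at least $n^{1.8}$ such pairs, so (7) implies

$$\|\bar L'\|_\infty\le n^{-0.39},\qquad\|\bar L'\|_F^2\le Cn\ln n.\tag{8}$$

In particular, $\Delta'$ is small.

**Step 3: separating the background.** Suppose that $\kappa=1$. For every $i$, let $a_i$ be the mean of row $i$ of $\bar L$ over $J^c$. For every $j$, let $b_j$ be the mean of column $j$ over $I^c$. Let $\bar a$ be the mean of $\bar L'$. The function $\varphi$ is comparable to a convex function, so (7) and Jensen's inequality give $|a|,|b|,\sqrt n|\bar a|\le C\ln n$.

The Schur complement

$$K=L-\frac{(\rho\mathbf 1+a)(\rho\mathbf 1+b)^T}{\rho+\bar a}$$

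has rank at most $r$. Its rows sum to zero over $J^c$, and its columns sum to zero over $I^c$. Moreover,

$$\bar L_{ij}=K_{ij}+a_i+(b_j-\bar a)+\frac{(a_i-\bar a)(b_j-\bar a)}{\rho+\bar a}.\tag{9}$$

If $\kappa=0$, put $K=L$ and omit all terms involving $a,b,\bar a$.

Choose a frame $U$ whose span contains all columns of $K$ restricted to $I^c$. If these span fewer than $r$ dimensions, choose the extra columns of $U$ orthogonal to them and to the rows of $F'$. Choose a frame $V$ whose span contains all rows of $K$ restricted to $J^c$. Put

$$\alpha=F'U/\sqrt m,\qquad\beta=G'V/\sqrt n.$$

**Step 4: bounding the four blocks.** Fix $\varepsilon\in[0,1]$ and $\eta\in(0,1)$. Let $\Psi_1(U)$ and $\Psi_2(V)$ be the functions in Lemma 5 for the strips $\Xi_{I^c\times J}^T$ and $\Xi_{I\times J^c}$. Apply that lemma with $Z=\binom{F'}{Z_1}$ and $Z=\binom{G'}{Z_2}$, where $Z_1,Z_2$ are auxiliary Gaussian matrices with $r$ rows.

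There are only $e^{O(n^{0.9}\ln n)}$ possible pairs $(I,J)$. By Markov's inequality, w.h.p. the data have the following property for all these pairs. With $P=Z_1U/\sqrt m$, $Q=Z_2V/\sqrt n$, and $N_1,N_2$ defined as in (3), all frames satisfy

$$\Psi_1(U)+\Psi_2(V)\le m(r+\eta-\operatorname{tr}N_1)+n(r+\eta-\operatorname{tr}N_2)+\zeta.\tag{10}$$

Here $\zeta\ge0$ does not depend on the frames, and $E_{Z_1,Z_2}\zeta\le1$. In particular, $0\le\Psi_1,\Psi_2\le Cn$.

The gain on $I\times J$ is at most $o(n)$ by Lemma 1(a).

On $I\times J^c$, write $\Delta=K+a\mathbf 1^T+\mathcal E$. By (2), (8) and (9), $\mathcal E$ has rank at most $p+1$, entries $O(n^{-0.39})$, and $\|\mathcal E\|_F^2=o(n)$. Lemma 1(b) gives $\Gamma(-\mathcal E/\eta)=o(n)$. By concavity, the gain on this strip is at most

$$(1+\eta)\,\Gamma\Big(\frac{K+a\mathbf 1^T}{1+\eta}\Big)-\eta\,\Gamma(-\mathcal E/\eta)\le\Psi_2(V)+O(\eta n).$$

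The other strip is symmetric. Applying Lemma 1(b) on $I^c\times J^c$, we obtain

$$\Gamma(\Delta)+\varepsilon n\Pi(\alpha)\le\langle S',\Delta'\rangle-\tfrac12\|\Delta'\|_F^2+\Phi(U,V)+O(\eta n),\tag{11}$$

where $\Phi=\Psi_1+\Psi_2+\varepsilon n\Pi$. The constant in $O(\eta n)$ does not depend on $\eta$.

**Step 5: Gaussian comparison.** Fix $(I,J)$. Condition on $F,G$ and the two strips, assuming (2) and (10). Take the supremum of the right side of (11) over all $L$ of rank at most $r+\kappa$ satisfying (7) and (8), with their frames. This index set and $\Phi$ are independent of $S'$.

By Lemma 2, the supremum is at most its Gaussian expectation plus $O(\eta n)$, except with probability $Ce^{-c\eta^2n/\ln^5n}$. This permits a union bound over $(I,J)$. It remains to bound the Gaussian expectation.

Use (5) and (9). The last term of (9) has rank at most one and Frobenius norm $O(\ln^2n)$, so it contributes $o(n)$. When $\kappa=1$, the matrix $K'$ is orthogonal to the additive row and column terms. These terms contribute at most

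$$\tfrac12E\big(|Y\mathbf 1|^2/|J^c|+|Y^T\mathbf 1|^2/|I^c|\big)=\tfrac12(m+n)+o(n).$$

Since $K'=UDV^T$ for some $D$, the Gaussian expectation is at most

$$\frac\kappa2(m+n)-\frac n2\sum_k\lambda_k+E\sup_{D,U,V}\big\{\langle D,U^TYV\rangle-\tfrac12\|D\|_F^2+\Phi\big\}+O(\eta n).\tag{12}$$

The optimal $D$ is $U^TYV$, whose norm is at most $C\sqrt n$ except with exponentially small probability. Restricting $D$ to an $\eta\sqrt n$-net of this ball costs $O(\eta^2n)$. The size of the net is independent of $n$. By Gaussian concentration, the maximum over the net can be taken outside the expectation at a cost of $o(n)$.

For each $D$ in the net, apply Lemma 3 on the remaining block, absorbing the deterministic terms into $\Phi$. This replaces $U^TYV$ by

$$\sqrt n\big(\alpha^T\Lambda^{1/2}\beta+\sqrt{m/n}\,P^T+Q\big).$$

Now maximize over $D$ again and substitute (10). By (2), the constraints (3) hold up to $o(1)$, uniformly in $U,V$, with conditional probability tending to one. The complementary event contributes $o(n)$ by the Cauchy–Schwarz inequality. Hence the expectation in (12) is at most $n(r(1+\gamma)+\mathcal F_\varepsilon+O(\eta))$.

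We have shown that w.h.p., for every $L$ in Step 2,

$$\Gamma(\Delta)/n+\varepsilon\Pi(\alpha)\le g_0+\mathcal F_\varepsilon+O(\eta).\tag{13}$$

Taking $\varepsilon=0$ and $\eta$ arbitrarily small matches Step 1. ■

### D. Proof of Theorem 3

Apply (13) to $L=W_nH_n$. By Theorem 1, for each fixed $\varepsilon\in(0,1]$,

$$\Pi(\alpha)\le(\mathcal F_\varepsilon-\mathcal F_0)/\varepsilon+o(1)$$

in probability. The quotient is at most the value of $\Pi$ at a maximizer of $\mathcal F+\varepsilon\Pi$. As $\varepsilon\to0$, such maximizers accumulate only at maximizers of $\mathcal F$, where $\Pi=0$ by Lemma 4. Therefore $\Pi(\alpha)\to0$.

Delete the rows $I$ of Step 2. The space $\mathcal W'$ is spanned by the restricted columns of $K$ and, if $\kappa=1$, by $\rho\mathbf 1+a'$. In that case the restricted columns of $K$ are orthogonal to $\mathbf 1$, and the angle between $\rho\mathbf 1+a'$ and $\mathbf 1$ tends to zero. By (2) and the choice of $U$,

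$$|\operatorname{proj}_{\mathcal W'}u_k'|^2=|\alpha_{k\cdot}|^2+o(1).$$

This proves (b). For a unit vector $v\in\mathcal W$,

$$|\langle v,u_k\rangle|\le|\operatorname{proj}_{\mathcal W'}u_k'|+|(u_k)_I|.$$

The last term tends to zero by (2), which proves (a). ■

## VI. CONCLUSIONS

In the spiked Laplace model, MahNMF retains a part above singular value $\sqrt{\max(m,n)}$ and loses it below that level. Above the threshold, the Manhattan loss is worth a factor of two in noise variance over least squares. Below it, a basis gains more by reproducing a row and a column of noise.

These results concern global minimizers, whose computation is NP-hard in the worst case [22], and a local algorithm may behave differently. We have not shown that every minimizer contains crosses, or that the deletion in Theorem 3(b) can be omitted. The sharp threshold for non-Gaussian factors is also left open.

## APPENDIX A: PROOF OF LEMMA 3

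Fix $\delta>0$. Partition the pairs of frames into $e^{C_\delta n}$ cells of diameter $\delta$. Keep one pair from each cell, with the supremum of $\Phi$ on that cell. Both expectations change by $O(\delta n)$. Replacing the maximum by $\nu^{-1}\ln\sum e^{\nu(\cdot)}$ costs at most $C_\delta n/\nu$. It therefore suffices to compare the expected logarithmic sums for each fixed $\nu$.

Let $\mathcal X$ and $\mathcal Y$ be the centered processes on the left and right of the lemma. Consider the Gibbs measure with log-weights

$$\nu(\sqrt t\,\mathcal X+\sqrt{1-t}\,\mathcal Y+\Phi)+\mathcal H,$$

where $\mathcal H$ is an independent perturbation defined below. Let $\theta$ be its log-partition function. Write $\langle\cdot\rangle$ for averages over independent samples $1,2,3,\dots$ from this measure.

For two samples put $A=U_1^TU_2$ and $B=V_1^TV_2$. Gaussian integration by parts gives

$$\frac d{dt}E\theta=-\frac{\nu^2}2E\big\langle\operatorname{tr}\big(D^T(\mathrm{Id}-A)D(\mathrm{Id}-B)^T\big)\big\rangle.$$

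Both $A$ and $B$ are contractions, so the trace is non-negative when $A$ is replaced by its symmetric part. Hence

$$\frac d{dt}E\theta\le C\nu^2n\,E\langle\|A-A^T\|_F\rangle.\tag{14}$$

We choose $\mathcal H$ to make this $o(n)$.

*The perturbation.* Let $U^a$ be the $a$-th column of $U$. Consider all ordered pairs $(\chi,\psi)$ of maps that are either both of the form $U\mapsto U^a$ or both of the form $U\mapsto U^a\otimes U^b$. For each pair, include in $\mathcal H$ the term $s\,h(\chi+x\psi)$. Here $s=n^{0.4}$, $h$ is an independent standard Gaussian linear functional, and $x$ is a separate parameter.

For parameters in $[0,1]$, Jensen's inequality shows that $\mathcal H$ changes $E\theta$ by $O(s^2)=o(n)$. We average each $x$ uniformly over $[x_0,2x_0]$, where $x_0=n^{-0.1}$. Below, $o(1)$ denotes an error whose averaged absolute value tends to zero uniformly in $t,D,\Phi$.

Fix one pair, let $\mathcal O=h(\psi)$, and regard $\theta$ as a convex function of its parameter $x$. Then $\theta'=s\langle\mathcal O\rangle$, and integration by parts gives $|E\theta'|\le4s^2$. Since $\theta''$ is $s^2$ times the Gibbs variance of $\mathcal O$, that variance has average $O(1/x_0)$.

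Gaussian concentration gives $E|\theta-E\theta|=O(\sqrt n)$. By convexity, for $y=n^{-0.2}$,

$$E|\theta'(x)-E\theta'(x)|\le E\theta'(x+y)-E\theta'(x-y)+C\sqrt n/y.$$

The right side has average $O(ys^2/x_0+\sqrt n/y)=o(s^2)$. Consequently,

$$s^{-1}E\big\langle|\mathcal O-E\langle\mathcal O\rangle|\big\rangle=o(1).\tag{15}$$

Let $\mathcal K_{ij}=\psi(U_i)\cdot\chi(U_j)$. Note that $\mathcal K_{11}$ is constant. For bounded $f=f(U_1,U_2)$, integration by parts gives

$$s^{-1}E\langle f\mathcal O_1\rangle=E\langle f(\mathcal K_{11}+\mathcal K_{12}-2\mathcal K_{13})\rangle+O(x_0).$$

Compare this with the case $f=1$, using (15). We obtain

$$2E\langle f\mathcal K_{13}\rangle=E\langle f\mathcal K_{12}\rangle+E\langle f\rangle E\langle\mathcal K_{12}\rangle+o(1).\tag{16}$$

*Symmetry of the overlap.* Fix $a,b$ and let $\omega_{ij}=U_i^a\cdot U_j^b-U_i^b\cdot U_j^a$. Both $\omega$ and $\omega^2$ are linear combinations of the kernels $\mathcal K$, so (16) applies to them. Let $v_1$ be the Gibbs average of $\omega_{12}$ over sample 2. By antisymmetry, $\langle v\rangle=0$.

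Taking $f=\omega_{12}$ and $\mathcal K=\omega$ in (16) gives

$$E\langle(\omega_{12}-v_1+v_2)^2\rangle=E\langle\omega_{12}^2\rangle-2E\langle\omega_{12}\omega_{13}\rangle=o(1).$$

Taking $f=\omega_{12}^2$ and $\mathcal K=\omega^2$ gives

$$(E\langle\omega_{12}^2\rangle)^2=2E\langle\omega_{12}^2\omega_{13}^2\rangle-E\langle\omega_{12}^4\rangle+o(1).$$

All these variables are bounded, so on the right we may replace $\omega_{ij}$ by $v_i-v_j$. The two terms then cancel, because each equals $E(2\langle v^4\rangle+6\langle v^2\rangle^2)$. Thus $E\langle\omega_{12}^2\rangle=o(1)$ for all $a,b$. Averaging (14) over the parameters and integrating in $t$ proves the lemma. ■

## APPENDIX B: PROOF OF LEMMA 4

The feasible set is a product of two operator-norm balls. At a maximizer there are multipliers $\Omega_i\succeq0$ with $\Omega_i(\mathrm{Id}-N_i)=0$. With $T_1=2\gamma\mathrm{Id}+\Omega_1$ and $T_2=2\mathrm{Id}+\Omega_2$, the first-order conditions are

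$$\Lambda^{1/2}\beta R^T=\alpha T_1,\quad\sqrt\gamma R^T=PT_1,\quad\Lambda^{1/2}\alpha R=\beta T_2,\quad R=QT_2.\tag{17}$$

Expanding $RR^T$ and $R^TR$ and using (17) gives

$$T_1N_1=R(\mathrm{Id}-T_2^{-1})R^T,\qquad T_2N_2=R^T(\mathrm{Id}-\gamma T_1^{-1})R.$$

It follows that $E_1R=RE_2$, where

$$E_1=T_1N_1(\mathrm{Id}-\gamma T_1^{-1})=\gamma N_1+\Omega_1,\qquad E_2=(\mathrm{Id}-T_2^{-1})T_2N_2=N_2+\Omega_2.$$

For orthogonal $O_1,O_2$, the problem and $\Pi$ are invariant under
$$(\alpha,P,\beta,Q)\mapsto(\alpha O_1,\,O_2^TPO_1,\,\beta O_2,\,O_1^TQO_2).$$
Taking singular value decompositions of $R$ between corresponding eigenspaces, we may assume that $E_1,E_2,R$ are diagonal. Complementarity gives $\Omega_1=(E_1-\gamma\mathrm{Id})_+$ and $\Omega_2=(E_2-\mathrm{Id})_+$. Hence $T_i,N_i,P,Q,\alpha^T\alpha$ and $\beta^T\beta$ are all diagonal.

By (17), the $l$-th columns of $\alpha$ and $\beta$ are either both zero or both non-zero multiples of one eigenvector of $\Lambda$. The eigenvectors used by different columns are orthogonal. Thus $\mathcal F$ splits into $r$ scalar terms, and no eigenvalue is used more often than its multiplicity.

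Consider one term, with eigenvalue $\lambda$, taking $\lambda=0$ for zero columns. Let $a,b$ be the two column norms, and put $x=a^2+P_{ll}^2\le1$ and $y=b^2+Q_{ll}^2\le1$. For every positive $\mu\ge\lambda$, two applications of the Cauchy–Schwarz inequality give

$$|R_{ll}|\le\sqrt{y(1+\mu a^2)}+\sqrt\gamma|P_{ll}|\le\sqrt{(1+\mu x)(y+\gamma/\mu)}.$$

Therefore

$$\tfrac12R_{ll}^2-\gamma x-y\le\frac{(\mu x-1)(\mu y-\gamma)}{2\mu}.\tag{18}$$

If $xy=0$, then $a=b=0$ and the left side is non-positive. Suppose that $xy>0$.

If $\lambda x\le1$ or $\lambda y\le\gamma$, take $\mu=\max(1/x,\gamma/y)$. The term is again non-positive. If also $\lambda<\lambda_*$ and $a>0$, then $\mu>\lambda$ and the term is strictly negative.

Otherwise $\lambda>\lambda_*$, and taking $\mu=\lambda$ bounds (18) by $w(\lambda)$. Equality requires $x=y=1$ and $\lambda(1-a^2)=(\gamma/\lambda)(1+\lambda a^2)$, that is, $a^2=\vartheta(\lambda)$. With these values, both Cauchy–Schwarz inequalities can be made equalities.

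Since $r\ge p$, the maximum is $\sum_kw(\lambda_k)$. Every maximizer uses each eigenvalue above $\lambda_*$ with full multiplicity and with squared column norms $\vartheta(\lambda)$, and it uses none below $\lambda_*$. Hence $\Pi=0$. ■
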